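# Non-negative expanded matrix equations, chaotic relaxation, and mesh-independent convergence for elliptic difference equations

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

We are concerned with the iterative solution of

$$Ax=k,\tag{1.1}$$

where $A$ is an $N\times N$ Stieltjes matrix, i.e., a symmetric positive definite matrix with non-positive off-diagonal entries. Let $\kappa$ be its spectral condition number. After scaling, (1.1) becomes

$$x=Bx+g,\tag{1.2}$$

where $B$ is symmetric and non-negative, with spectral radius $\varrho(B)<1$. Golub and Varga [8] wrote (1.2) twice, as an expanded equation in $2N$ unknowns, and showed that overrelaxation of this equation is the second order Richardson method. Their expansion preserves both non-negativity and the spectral radius. The gain, from order $\kappa$ iterations to order $\sqrt\kappa$, comes from the factor $\omega>1$, which introduces the negative coefficient $1-\omega$.

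We ask whether a better expansion can produce a gain by itself. Call the equations

$$z=Tz+Uk,\qquad x=Hz\tag{1.3}$$

a *non-negative expansion* of (1.1) if the matrices $T,U,H$ have non-negative entries, $\varrho(T)<1$, and $H(I-T)^{-1}U=A^{-1}$. For $k\ge0$, the iterates of (1.3) increase from zero to the exact solution, and no cancellation occurs. They also converge under *chaotic relaxation*, in which the components are recomputed in any order and from outdated values. The condition for this is that the matrix of absolute values of the coefficients have spectral radius less than one [1, 2].

The known methods can be separated according to the signs of their coefficients. Those with non-negative coefficients include the Jacobi and Gauss-Seidel methods and the other standard regular splittings [18], which are slow. They also include substitution with the Cholesky factors of $A$. On a $d$-dimensional mesh ordered by nested dissection, this costs $O(N\log N)$ operations for $d=2$ and $O(N^{2-2/d})$ for $d\ge3$ [7, 12]. The approximate inverse of Peng and Spielman [16] has non-negative factors, but it reaches high accuracy through an outer iteration which subtracts.

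The fast iterative methods use both signs. This is true of Chebyshev semi-iteration, of multigrid methods [10, 15], which Griebel [9] interpreted as relaxation of an expanded system, and of the nearly linear solvers [17]. For the second order Richardson method, Chow, Frommer and Szyld [4] could guarantee chaotic convergence only for parameters far from the optimal ones. For asynchronous multigrid methods, mesh-independent convergence has been observed in experiments [19], but we know of no proof which allows arbitrary delays.

In §§ 2–4 we show that elliptic difference equations need no negative coefficients. We treat the $(2d+1)$-point equations for $-\operatorname{div}(a\nabla v)+\sigma v=f$, $d\ge2$, on a uniform mesh with Dirichlet conditions. The domain and the coefficient $\sigma\ge0$ are arbitrary, and $a$ is only required to lie between two positive constants. In §§ 2 and 3 we construct a non-negative expansion with fewer than $2N$ unknowns, in which $T$ has $O(N)$ non-zero entries and $\varrho(T)\le\frac12$. In § 4 we show that, once $Uk$ has been formed in $O(N\log N)$ operations, the maximum error is halved by every further $O(N)$ operations, and that chaotic relaxation converges at a mesh-independent rate. In three dimensions, this replaces the $N^{4/3}$ operations of nested dissection by $O(N\log(N/\varepsilon))$ for relative error $\varepsilon$.

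These counts exclude the computation of $T$ and $U$. That is done once for each $A$, uses subtraction, and takes nearly linear time to any prescribed number of digits. Our constants depend only on $d$ and the bounds for $a$, but they are large, and no claim of practical efficiency is made.

In § 5 we show that some hypothesis on $A$ is indispensable. For certain Stieltjes matrices with four non-zero entries in each row, whose order is at least exponential in $\kappa$, every non-negative expansion with at most $N\kappa^{O(1)}$ entries needs at least of order $\kappa/\log\kappa$ parallel steps to halve the error from a zero start. Thus, in general, such expansions cannot even match the Chebyshev method.

The construction borrows two ideas from potential theory. One is the walk on spheres of Muller [14]. The other is the device of Furstenberg and of Lyons and Sullivan [13], in which a fixed measure is repeatedly split off from a harmonic measure. Non-negative liftings which speed up the mixing of Markov chains were studied in [3]; they preserve a stationary distribution, whereas (1.3) must preserve all of $A^{-1}$.

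## § 2. Elliptic Matrices

Let $d\ge2$ and $\lambda>0$. Let $P=(p_{ij})$, $i,j\in\mathbb Z^d$, be symmetric with row sums one. We assume that $p_{ij}\ge\lambda$ if $j$ is $i$ or one of its $2d$ nearest neighbours, and that $p_{ij}=0$ otherwise. For a set $\Omega$ of $N$ lattice points and numbers $\sigma_i\ge0$, we call

$$A=\operatorname{diag}(1+\sigma_i)-(p_{ij})_{i,j\in\Omega}\tag{2.1}$$

an *elliptic matrix*. If $1\le a\le\Lambda$, the difference equations of § 1 are a scalar multiple of (2.1), with $\lambda=1/(4d\Lambda)$.

Distances in $\mathbb Z^d$ are measured in the maximum norm. We write $e_i$ for the unit vectors and $\mathbf 1$ for the vector of ones. In this section, all constants depend only on $d$ and $\lambda$.

The matrix $A$ is a Stieltjes matrix, so its principal submatrices have non-negative inverses. Since $A\mathbf 1\ge0$,

$$\mathbf 1^TAu\ge0\quad\text{whenever } u\ge0.\tag{2.2}$$

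For a finite set $F\subset\mathbb Z^d$, let $G_F$ be the inverse of the principal submatrix of $A$ on $F\cap\Omega$, bordered by zeros. Then $0\le G_F\le A^{-1}$, and for every vector $f$,

$$f-AG_Ff=\begin{cases}0&\text{on }F\cap\Omega,\\ f+PG_Ff&\text{on }\Omega\setminus F.\end{cases}\tag{2.3}$$

Our aim is a mean value formula with non-negative weights. It expresses $x_i$ in terms of $k$, the average of $x$ over a large set, and a remainder whose total weight is bounded away from one.

We need one analytic result, the Gaussian estimate of Delmotte [5, Theorem 1.7]. Its hypotheses are volume doubling, the Poincaré inequality, and a lower bound for the transition probabilities on edges and loops. These hold here with constants depending only on $d$ and $\lambda$. The estimate states that, for $t\ge1$,

$$\begin{aligned}(P^t)_{ij}&\le C_1t^{-d/2}e^{-|i-j|^2/(C_1t)}&&\text{for all }i,j,\\ (P^t)_{ij}&\ge C_1^{-1}t^{-d/2}e^{-C_1|i-j|^2/t}&&\text{if }d\,|i-j|\le t.\end{aligned}\tag{2.4}$$

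Consider the random walk with transition matrix $P$. At each time, including time zero, let it be *marked*, independently, with probability $\sigma_i/(1+\sigma_i)$ if it is at $i\in\Omega$, and with probability one if it is outside $\Omega$. Let $\Pi_t(i,j)$ be the probability that the walk from $i$ stays in $F$ up to time $t$ and is then at $j$. Let $S_t(i,j)$ be the probability that, in addition, it has not been marked at any of the times $0,\dots,t$. With $W=\operatorname{diag}(1+\sigma_i)^{-1}$, and all matrices restricted to $F\cap\Omega$, we have $S_t=(WP)^tW$. Hence $S_t$ is symmetric, and

$$G_F=\sum_{t\ge0}S_t,\qquad S_{2t}=S_tW^{-1}S_t\ge S_t^2.\tag{2.5}$$

By (2.4), wherever the walk starts, it is in $F$ at time $t_0=\lceil(2C_1\#F)^{2/d}\rceil$ with probability at most $\frac12$. Its expected time in $F$ before it first leaves is therefore at most $2t_0$, and

$$\|G_F\|_\infty\le C(\#F)^{2/d}.\tag{2.6}$$

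Now let $Q$ be a *dyadic cube* of side $r=2^\nu\ge2$, i.e., a product of $d$ integer intervals of the form $[nr,(n+1)r)$. For $F$ we take the set $D$ of points at distance less than $Lr$ from $Q$, where the integer $L$ is to be chosen.

Let $i,j\in Q$ and $dr^2\le t\le2dr^2$. By (2.4), $(P^t)_{ij}\ge2\alpha r^{-d}$ for a constant $0<\alpha<1$. Stopping the walk at its first exit from $D$, we find

$$(P^t)_{ij}-\Pi_t(i,j)\le\sup_{s\ge1}\,C_1s^{-d/2}e^{-L^2r^2/(C_1s)}\le C(Lr)^{-d},$$

where $C$ does not depend on $L$. We fix $L$ so large that

$$\Pi_t(i,j)\ge\alpha r^{-d},\qquad i,j\in Q,\quad dr^2\le t\le2dr^2.\tag{2.7}$$

By (2.6), $\|G_D\|_\infty\le\beta r^2$ for a constant $\beta\ge1$.

For $i\in D$, let $h_i$ be the probability that the walk from $i$ either is marked before it leaves $D$, or leaves $D$ at a point outside $\Omega$. Then $h_i=1$ for $i\notin\Omega$. By (2.3) and (2.5),

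$$\|e_i-AG_De_i\|_1=1-h_i,\qquad i\in D\cap\Omega.\tag{2.8}$$

As the *core* of $Q$, we fix any set $Q^\circ$ with

$$\{i\in Q:h_i\le\alpha/16\}\subset Q^\circ\subset\{i\in Q:h_i\le\alpha/8\}.\tag{2.9}$$

Thus $Q^\circ\subset\Omega$. We call $Q$ *admissible* if $\#Q^\circ\ge r^d/2$. In that case, $\mu_Q$ denotes the uniform probability vector on $Q^\circ$.

If $Q$ is not admissible, the Markov property and (2.7) give

$$h_i\ge\sum_{j\in Q\setminus Q^\circ}\Pi_t(i,j)h_j\ge\frac{\alpha^2}{32},\qquad i\in Q.\tag{2.10}$$

Next, let $i\in Q^\circ$, with $t$ as in (2.7). Since

$$\sum_j\bigl(\Pi_t(i,j)-S_t(i,j)\bigr)\le h_i\le\alpha/8,$$

the inequality $S_t(i,j)\ge\frac12\alpha r^{-d}$ fails for at most a quarter of the points $j\in Q$. For two points $i,l\in Q^\circ$, the two inequalities therefore hold together on at least half of $Q$. By (2.5), $S_{2t}(i,l)\ge\alpha^2r^{-d}/8$. Summing over $t$,

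$$(G_D)_{il}\ge\tfrac18\alpha^2r^{2-d},\qquad i,l\in Q^\circ.\tag{2.11}$$

Put $\theta=\alpha^2/(32\beta)$. Given $f\ge0$ supported in $Q\cap\Omega$, let $\tau=\theta\sum_{i\in Q^\circ}f_i$ if $Q$ is admissible. Otherwise let $\tau=0$, and omit the terms containing $\mu_Q$. Define

$$u=G_D(f-\tau\mu_Q),\qquad f'=f-\tau\mu_Q-Au.\tag{2.12}$$

We claim that $u\ge0$. This is clear if $\tau=0$. Otherwise, the entries of $G_D\mu_Q$ are at most $2\beta r^{2-d}$, so (2.11) shows that $u\ge0$ on $Q^\circ$. On the set $F=(D\cap\Omega)\setminus Q^\circ$ we then have

$$A_{FF}\,u_F=f_F+P_{FQ^\circ}\,u_{Q^\circ}\ge0,$$

so $u_F\ge0$ as well.

By (2.3), $f'$ vanishes in $D$ and equals $Pu\ge0$ on $\Omega\setminus D$. By (2.2), $\tau+\|f'\|_1\le\|f\|_1$. Finally, take $f=e_i$. If $Q$ is admissible and $i\in Q^\circ$, then $\tau=\theta$, so that $\|f'\|_1\le1-\theta$. In all other cases $\tau=0$, and (2.8)–(2.10) give $\|f'\|_1=1-h_i\le1-\theta$. Since (2.12) is linear in $f$, we have proved

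**Lemma 1.** *Let $A$ be elliptic, and let $Q$ be a dyadic cube of side $r\ge2$. Every $f\ge0$ supported in $Q\cap\Omega$ has a decomposition, linear in $f$,*

$$f=Au+\tau\mu_Q+f',\qquad u\ge0,\quad\tau\ge0,\quad f'\ge0,$$

*in which $\tau=0$ unless $Q$ is admissible, $u$ and $f'$ are supported within distance $Lr$ of $Q$, and*

$$\tau+\|f'\|_1\le\|f\|_1,\qquad\|f'\|_1\le(1-\theta)\|f\|_1.$$

## § 3. Elliptic Matrices: The Expanded Equation

By a *cell* we mean either an admissible cube or a single point $i\in\Omega$. A point has side $1$, and we put $\mu_i=e_i$. Let $r_a$ be the side of the cell $a$. The unknowns of the expanded equation will be the averages

$$z_a=\mu_a^Tx.\tag{3.1}$$

Cells of equal side are disjoint, and at least half of each lies in $\Omega$. Hence there are at most $2Nr^{-d}$ cells of side $r$, and at most $N+2N/(2^d-1)\le5N/3$ cells in all.

Let $2^J$ be the largest side of a cell. For an admissible cube of side $r$, we have $r^d\le2N$. Also, (2.11) and the Rayleigh quotient at $\mu_Q$ give $\|A^{-1}\|_2\ge\alpha^2r^2/16$, while $\|A\|_2\ge2d\lambda$. Therefore

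$$2^J\le C\min\bigl(N^{1/d},\sqrt\kappa\bigr).\tag{3.2}$$

We shall express each average by other averages, with most of the weight on larger cells. Fix $0<\gamma\le\frac12$; from here to the end of § 4, constants may also depend on $\gamma$. Put

$$M=\frac{2(L+1)}{\theta},\qquad K=\Bigl\lceil\frac1\gamma\Bigl(\frac{4M}{\theta}+1\Bigr)\Bigr\rceil.$$

Consider a cell $a$ of side $r$. Let $E$ be the cube of lattice points at distance less than $Kr$ from $a$. The *depth* $\delta_i$ of a point $i$ is its distance from the complement of $E$. Thus $\delta_i\ge Kr$ on $a$.

We call $i\in E$ *shallow* if $\delta_i<2M$. For any other $i\in E$, let $Q_i$ be the dyadic cube containing $i$ whose side $\ell_i\ge2$ satisfies

$$M\ell_i\le\delta_i<2M\ell_i.\tag{3.3}$$

Every point within distance $L\ell_i$ of $Q_i$ has depth at least

$$\delta_i-(L+1)\ell_i\ge(1-\theta/2)\,\delta_i,\tag{3.4}$$

and in particular lies in $E$.

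Let $f\ge0$ be supported in $E\cap\Omega$, and write $[f]=\sum_if_i/\delta_i$. One *stage* of the construction treats the terms of $f=\sum f_ie_i$ as follows. If $i$ is shallow, the term is kept as $f_i\mu_i$. Otherwise it is decomposed by Lemma 1 in the cube $Q_i$. Adding the results, we obtain

$$f=Au+\sum_bt_b\mu_b+f',\tag{3.5}$$

where $u$, $t_b$ and $f'$ are non-negative, and $u,f'$ are supported in $E$. Lemma 1 gives

$$\sum_bt_b+\|f'\|_1\le\|f\|_1,\qquad\|f'\|_1\le(1-\theta)\|f\|_1.\tag{3.6}$$

Moreover,

$$\sum_b\frac{t_b}{r_b}\le2M[f],\qquad[f']\le\frac{1-\theta}{1-\theta/2}\,[f]\le\Bigl(1-\frac\theta2\Bigr)[f].\tag{3.7}$$

It suffices to check (3.7) for $f=e_i$. The first inequality then follows from the definition of shallow points and from (3.3). The second follows from (3.4) and (3.6).

We start with $f^{(0)}=\mu_a$, so that $[f^{(0)}]\le1/(Kr)$, and apply each stage to the remainder $f'$ of the preceding one. After $n=\lceil\theta^{-1}\ln(Kr)\rceil$ stages, the remainder satisfies $\|f^{(n)}\|_1\le1/(Kr)$.

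To dispose of it, let $E'$ be the set of points of depth at least two, and put $u=G_{E'}f^{(n)}\ge0$. By (2.3) and (2.2), the vector $f^{(n)}-Au$ is non-negative, is supported on points of depth one, and has sum at most $1/(Kr)$. It is thus a combination of the vectors $\mu_i$ of shallow points. Collecting all terms, we arrive at the exact identity

$$\mu_a=Au_a+\sum_bt_{ab}\,\mu_b,\qquad u_a\ge0,\quad t_{ab}\ge0.\tag{3.8}$$

By (3.6) and (3.7),

$$\sum_bt_{ab}\le1,\qquad\sum_b\frac{t_{ab}}{r_b}\le\Bigl(\frac{4M}\theta+1\Bigr)\frac1{Kr_a}\le\frac{\gamma}{r_a}.\tag{3.9}$$

Let $T=(t_{ab})$, let $U$ have the rows $u_a^T$, and let $H$ select the components which belong to single points. Since $A$ is symmetric, the scalar product of (3.8) with $x=A^{-1}k$ shows that the averages (3.1) satisfy $z=Tz+Uk$. Clearly $Hz=x$. By (3.9), the positive vector $w=(1/r_a)$ satisfies $Tw\le\gamma w$, so that $\varrho(T)\le\gamma$. We therefore have a non-negative expansion.

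It remains to count. Consider again the row of a cell of side $r$. The cubes $Q_i$ of a given side $\ell$, and for $\ell=1$ the shallow points, lie in the shell $0<\delta_j<(2M+1)\ell$. This shell has at most $C\ell r^{d-1}$ points, and hence contains at most $C(r/\ell)^{d-1}$ of them. Summing over $\ell=1,2,4,\dots$, and using $d\ge2$, we see that the row has at most $Cr^{d-1}$ non-zero entries. Consequently,

$$\text{the rows of }T\text{ with }r_a=r\text{ contain at most }CN/r\text{ non-zero entries in all.}\tag{3.10}$$

Thus $T$ has at most $CN$ non-zero entries. Since $u_a$ is supported on at most $Cr_a^d$ points, $U$ has at most $CN(J+1)$.

The same count bounds the work of the construction. By linearity, a stage requires one multiplication by $G_D$ for each distinct cube $Q_i$. These local problems have at most $\sum_{\ell\le Cr}C\ell r^{d-1}\le Cr^d$ unknowns in all. By (2.8), the numbers $h_i$ of a cube are found from one further local problem, and this is needed only when at least half of the cube lies in $\Omega$. The whole construction therefore solves local problems with at most $CN\log^2(2N)$ unknowns in total.

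Each of these problems is symmetric and weakly diagonally dominant. The algorithm of [17] solves such a problem with $n'$ non-zero entries, to relative error $\varepsilon'$ in the energy norm, in an expected number $O(n'\log^{C}(2n')\log(1/\varepsilon'))$ of operations. By (2.6), all the matrices $G_F$ have norm at most $CN$. Hence a stage multiplies earlier errors by at most $(2N)^C$, and adds an error of at most $(2N)^C\varepsilon'$. As there are at most $C\log 2N$ stages, the choice $\varepsilon'=\varepsilon(2N)^{-C\log 2N}$ gives all coefficients to within $\varepsilon$. The gap in (2.9) allows the cores to be chosen from approximate values of $h_i$, and any negative approximate coefficient can be replaced by zero. We collect these results as

**Theorem 1.** *Let $d\ge2$, $\lambda>0$ and $0<\gamma\le\frac12$. There is a constant $C=C(d,\lambda,\gamma)$ such that every elliptic matrix (2.1), for any finite $\Omega$ and any $\sigma_i\ge0$, has a non-negative expansion with at most $5N/3$ unknowns and*

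$$\varrho(T)\le\gamma,\qquad\|T\|_\infty\le1.$$

*The matrix $T$ has at most $CN$ non-zero entries, $U$ has at most $CN\log(2\min(N,\kappa))$, and $H$ selects $N$ components. For $0<\varepsilon<1$, the entries of such an expansion can be computed to within $\varepsilon$ in an expected number $CN\log^C(2N)\log(2/\varepsilon)$ of arithmetic operations, subtraction included.*

## § 4. Elliptic Matrices: Comparison of Methods

A *step* for (1.3) replaces some set of components of the current vector $\zeta$, simultaneously, by the corresponding components of $T\zeta+Uk$. Let $\epsilon=z-\zeta$ be the error, and let $\eta$ be the maximum norm of the initial error. For the expansion of § 3, (3.9) gives the following rule:

$$\text{if }|\epsilon_b|\le c/r_b\text{ for all the values used, a recomputed component has }|\epsilon_a|\le\gamma c/r_a.\tag{4.1}$$

We first consider a systematic order. A *cycle* consists of $J+1$ steps, numbered $\nu=J,J-1,\dots,0$. Step $\nu$ recomputes the components with $r_a\ge2^\nu$. We claim that, just before step $\nu$,

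$$|\epsilon_b|\le2^\nu\eta/r_b\quad\text{for all }b.\tag{4.2}$$

This is clear for $\nu=J$. If it holds before step $\nu$, then by (4.1) the recomputed components satisfy $|\epsilon_a|\le\gamma2^\nu\eta/r_a\le2^{\nu-1}\eta/r_a$. The others have not yet been changed and have $r_b\le2^{\nu-1}$, so they satisfy the same bound. This proves (4.2).

Step $0$ recomputes every component, and leaves $|\epsilon_a|\le\gamma\eta/r_a\le\gamma\eta$. A cycle is therefore norm reducing, by the factor $\gamma$, in the unweighted maximum norm. A row of side $2^\nu$ is used $\nu+1$ times in a cycle, so by (3.10) the number of operations is at most

$$CN\sum_{\nu\ge0}(\nu+1)2^{-\nu}\le4CN.$$

If we start from zero, then $\eta=\|x\|_\infty$, because the $z_a$ are averages of $x$ and include its entries. If also $k\ge0$, the inequalities $\zeta\le T\zeta+Uk$ and $\zeta\le z$ hold initially and are preserved by every step. The iterates then increase to the solution.

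We next consider chaotic relaxation. Here a recomputation may use, for each $b$, the value which the component $b$ held at any earlier time. As in [1], we assume only that every component is recomputed infinitely often, and that the times from which the values are taken tend to infinity. Put $n_0=0$. Let $n_{m+1}$ be a time from which on every component holds a value computed entirely from values held at times $\ge n_m$. Such a time exists, and we call it the end of *round* $m+1$.

The bound $|\epsilon_b|\le2^J\eta/r_b$ holds initially, and by (4.1) it holds at all times. By (4.1) and induction on $m$, all values held from time $n_m$ on satisfy $|\epsilon_b|\le\gamma^m2^J\eta/r_b$.

In particular, $\|T^m\|_\infty\le\min(1,2^J\gamma^m)$, and summation gives $\|(I-T)^{-1}\|_\infty\le J+2$. Suppose that $k\ge0$, and that $\tilde T,\tilde U$ differ from $T,U$ by relative errors at most $\xi\le1/(2J+4)$ in each entry. Then $\|(I-\tilde T)^{-1}\|_\infty\le2(J+2)$, and the perturbed solution $\tilde z$ satisfies, componentwise,

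$$|(I-\tilde T)(\tilde z-z)|\le\xi(Tz+Uk)=\xi z.$$

With (3.2), we have established

**Theorem 2.** *Let $A$ be elliptic, and take the expansion of Theorem 1.*

*(i) A cycle takes at most $CN$ additions and multiplications by non-negative constants. Starting from zero, the approximation $x^{(m)}$ after $m$ cycles satisfies*

$$\|x-x^{(m)}\|_\infty\le\gamma^m\|x\|_\infty,\qquad m\ge0,$$

*and it increases to $x$ if $k\ge0$. Including the formation of $Uk$, relative error $\varepsilon<1$ is reached in at most $CN\log(2\min(N,\kappa)/\varepsilon)$ such operations.*

*(ii) Chaotic relaxation converges from every initial vector. After $m$ rounds, the maximum error is at most $C\sqrt\kappa\,\gamma^m$ times its initial value.*

*(iii) If $k\ge0$, relative errors at most $\xi\le1/(2J+4)$ in the entries of $T$ and $U$ change $x$ by at most $2(J+2)\,\xi\,\|x\|_\infty$ in the maximum norm. Here $J\le C\log2\kappa$.*

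For comparison, take the Dirichlet problem for Poisson's equation in a three-dimensional cube, where $\kappa$ is of order $N^{2/3}$. The table gives the orders of the operation counts for one right-hand side, without the work which depends on $A$ alone.

| Method | Operations | Non-negative coefficients |
|---|---|---|
| Jacobi, Gauss-Seidel | $N^{5/3}$ per digit | yes |
| Chebyshev, optimal overrelaxation | $N^{4/3}$ per digit | no |
| Nested dissection | $N^{4/3}$ | yes |
| Multigrid | $N$ per digit | no |
| Theorem 2 | $N\log N$, then $N$ per digit | yes |

## § 5. General Non-negative Matrices

We now show that nothing of this kind holds for all symmetric non-negative $B$. The argument bounds the non-negative matrices of rank one which lie below $A^{-1}$, in the manner of the rectangle arguments for monotone circuits [11]. Constants in this section are absolute.

Let $\frac12\le\varrho<1$, and put

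$$\chi=\frac1{1-\varrho},\qquad R=\lceil\chi\ln(8\chi^2)\rceil\ge\chi.$$

By [6], there is a finite graph in which every vertex has degree three and every cycle is longer than $10R+1$. Let $B$ be $\varrho/3$ times its adjacency matrix, and put $A=I-B$ and $G=A^{-1}$. Then $\varrho(B)=\varrho$, $G\mathbf 1=\chi\mathbf 1$, and $\chi\le\kappa\le2\chi$.

Write $(i,j)$ for the distance in the graph. At most $3\cdot2^{n-1}$ vertices lie at distance $n\ge1$ from a given one, so

$$\sum_{j:\,(i,j)\le n}2^{-(i,j)}\le1+\tfrac32n.\tag{5.1}$$

Fix $j$, and let $\varphi_i=2^{-\min((i,j),5R)}$. The difference between $\varphi_i$ and its mean over the neighbours of $i$ is $\frac12$ at $i=j$, is $-\frac132^{-5R}$ at distance $5R$, and is zero elsewhere. Hence $A(2\varphi+\chi2^{-5R}\mathbf 1)\ge e_j$. Since $G\ge0$ and $\chi\le2^R$,

$$G_{ij}\le3\cdot2^{-\min((i,j),4R)}.\tag{5.2}$$

We need three facts about $G$. First, if a set $Y$ has at most $2^n$ vertices, where $n\ge1$ is an integer, then

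$$\sum_{j\in Y}G_{ij}\le11n.\tag{5.3}$$

For $n\le4R$, the vertices within distance $n$ of $i$ contribute at most $3(1+\frac32n)$, and the others at most $3$. For $n>4R$, the whole row sum $\chi$ is less than $n$.

Second, call a pair $i,j$ *distant* if $(i,j)>R$. Only the powers $B^t$ with $t>R$ contribute to $G_{ij}$ for such a pair. Therefore

$$\sum_{i,j\text{ distant}}G_{ij}\le N\chi\varrho^R\le\frac N{8\chi}.\tag{5.4}$$

Third, let $f,g\ge0$ be non-zero vectors with $fg^T\le G$. Suppose that distant pairs carry at most a quarter of $\sum f_ig_j=\|f\|_1\|g\|_1$. By averaging, some ball of radius $R$, with centre $j_0$, carries at least $\frac34$ of $f$. By averaging again, it contains a vertex whose ball of radius $R$ carries at least $\frac23$ of $g$. So the ball of radius $2R$ about $j_0$ carries these fractions of both vectors. This ball is a tree, and distances in the tree agree with those in the graph.

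Choose a vertex $v$ of the tree such that no branch at $v$ carries more than half of the weight which $f$ gives to the tree. For each $j$ in the tree, at least half of that weight lies on vertices $i$ whose path to $j$ contains $v$. For these pairs $(i,j)=(i,v)+(v,j)\le4R$. By (5.2) and (5.1),

$$\tfrac12\cdot\tfrac34\cdot\tfrac23\,\|f\|_1\|g\|_1\le3(1+6R)^2.$$

With $V=12(1+6R)^2$, this proves

**Lemma 2.** *If $f,g\ge0$, $fg^T\le G$ and $\|f\|_1\|g\|_1>V$, then distant pairs carry more than a quarter of $\sum f_ig_j$.*

Now take any non-negative expansion of this $A$ in which $T,U,H$ together have at most $sN$ non-zero entries, where $s\ge1$. Perform any $m$ steps, in the sense of § 4, starting from zero, with $1\le m\le\chi$. The resulting approximation to $x$ is $\Phi k$ for a matrix $\Phi$. For $k\ge0$ the iterates stay between $0$ and $z$, so $0\le\Phi\le G$.

We represent $\Phi$ by an acyclic network. It has a source for each entry $x_i$, a sink for each entry $k_j$, and an inner node for each recomputation of a component. Its arcs correspond to the non-zero coefficients:

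- from the source $i$ to the last recomputation of $a$, with weight $H_{ia}$;
- from a recomputation of $a$ to the latest recomputation of $b$ in an earlier step, with weight $T_{ab}$;
- from a recomputation of $a$ to the sink $j$, with weight $U_{aj}$.

An arc is omitted if the recomputation in question does not exist. There are at most $msN$ arcs, and a path has at most $m$ inner nodes. The weight of a path is the product of the weights of its arcs, and $\Phi_{ij}$ is the total weight of the paths from $i$ to $j$. The *load* of a node or arc is the total weight of the source-to-sink paths through it. We divide these paths into three classes.

The first class consists of the paths which meet an inner node of load greater than $V$. The paths from $i$ to $j$ through a fixed inner node have a total weight of the form $f_ig_j$, and this is at most $G_{ij}$. By Lemma 2, the load of a node of this kind is at most four times the part due to distant pairs. By (5.4), the first class has weight at most $4mN/(8\chi)\le N$.

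The second class consists of the paths which use an arc of load less than $1/(ms)$. Its weight is at most $N$.

The third class contains all other paths. Their inner nodes have load at most $V$, and their sources have load at most $\chi\le V$. At most $Vms$ arcs of load at least $1/(ms)$ leave such a node. Since a path has at most $m+1$ arcs, the paths of this class reach at most $(Vms)^{m+1}$ sinks from any one source. By (5.3) and $\Phi\le G$, their weight is at most $11N\lceil(m+1)\log_2(Vms)\rceil$.

Since $m\le\chi$ and $\log V\le C\log\chi$, addition of the three bounds gives

$$\mathbf 1^T\Phi\mathbf 1\le CNm\log(s\chi).\tag{5.5}$$

For $m>\chi$, (5.5) follows at once from $\Phi\le G$. Taking $k=\mathbf 1$, so that $x=\chi\mathbf 1$, and comparing the means of $x$ and $\Phi k$, we obtain

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $\frac12\le\varrho<1$, there is a symmetric non-negative matrix $B$, with three non-zero entries in each row and $\varrho(B)=\varrho$, such that every non-negative expansion of $A=I-B$ with at most $sN$ non-zero entries, $s\ge1$, satisfies*

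$$\frac{\|x-x^{(m)}\|}{\|x\|}\ \ge\ 1-Cm(1-\varrho)\log\frac{s}{1-\varrho}.$$

*Here $k=\mathbf 1$, $x^{(m)}$ is the approximation after any $m$ steps from zero, and the norm is the Euclidean or the maximum norm.*

Theorem 3 counts steps rather than single operations, and its matrices have order at least exponential in $\kappa$. On these matrices the Chebyshev semi-iterative method halves the Euclidean error in $O(\sqrt\kappa)$ iterations [8, (3.8)], while a non-negative expansion with $s\le\kappa^{O(1)}$ needs at least of order $\kappa/\log\kappa$ steps. On elliptic matrices, by Theorems 1 and 2, an expansion with $s=O(\log2\kappa)$ halves the maximum error in $O(\log2\kappa)$ steps.
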